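\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Learning Kernel-Based Halfspaces to Within a Constant Factor\\ in Time $\exp(O(L^{0.99}))$}
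\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that agnostically learns kernel-based halfspaces with margin $1/L$, under any distribution, to zero-one error $O(\opt)+\epsilon$ in time $\poly(\exp(L^{0.99}),1/\epsilon)$. For every constant approximation factor, the best published running time had exponent $\tO(L)$, as in the kernel method of Shalev-Shwartz, Shamir and Sridharan. Our algorithm constructs its features from the unlabeled sample. It rests on a decomposition of an arbitrary distribution into a part that can be exponentiated by bounded polynomials of low degree and a part whose inner products have Gaussian-like moments. Against halfspaces of small variance it achieves error $\opt+\epsilon$ for every fixed $\epsilon$. Under a standard assumption on noisy parities, our general time bound cannot hold with factor one.
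\end{abstract}

\section{Introduction}

Large-margin halfspaces in a Hilbert space can be learned from few examples, whatever the dimension. Learning them quickly when some labels are wrong is much harder. Minimizing the hinge loss is efficient, but its zero-one error can exceed the optimum by a factor proportional to the reciprocal of the margin. This paper concerns the time needed to avoid that loss.

Let $\D$ be a distribution over pairs $(x,y)$, where $x$ lies in the unit ball of a Hilbert space and $y\in\{\pm1\}$. The learner receives independent examples and accesses them through inner products. The error of a possibly randomized classifier, and the optimal error at margin $1/L$, are
\[
\err_\D(h)=\Pr[h(x)\ne y],\qquad
\opt_L(\D)=\inf_{\|w\|\le1}\Pr[\,y\ip{w,x}<1/L\,].
\]
A learner has \emph{approximation factor} $\alpha$ if it returns, with probability $1-\delta$, a classifier of error at most $\alpha\opt_L(\D)+\epsilon$. The classifier need not be a halfspace.

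Shalev-Shwartz, Shamir and Sridharan \cite{SSS} obtained $\alpha=1$ in time $\exp(\tO(L))$ by regression with a fixed kernel, and asked whether the dependence on $L$ can be improved. Birnbaum and Shalev-Shwartz \cite{BS} obtained factor $\alpha$ in time $\exp(\tO(L/\alpha))$. The exponent comes from approximation theory. A polynomial that is bounded by $\alpha$ on $[-1,1]$ needs degree $\Omega(L/\alpha)$ to rise from $-1$ at $-1/L$ to $1$ at $1/L$. So in this approach a polynomial saving in the exponent costs a polynomial approximation factor.

Our main contribution is a polynomial saving in the exponent with a \emph{constant} factor and no assumption on $\D$. We still perform linear regression, but over features that depend on the distribution. They are products of many nonlinear functions of $x$, found by a sequence of semidefinite programs. The exponent $0.99$ and the constant factor, which is large, have not been optimized. We obtain factor one only against halfspaces of small variance.

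Section~\ref{sec:main} states the results and derives them from two lemmas, which are proved in Appendices~\ref{app:small} and~\ref{app:four}. Section~\ref{sec:hard} explains why some loss is needed. Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:disc} lists open questions.

\section{Main Results}\label{sec:main}

We count arithmetic operations on real numbers and allow Gaussian sampling and eigendecomposition. An inner product has unit cost. Time bounds cover both training and evaluating the classifier. We write $a\lesssim b$ for $a=O(b)$, and $\tO$ hides powers of $\log L$.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee. For every $L\ge1$, all $\epsilon,\delta\in(0,1)$ and every $\D$, it runs in time $\poly(\exp(L^{0.99}),1/\epsilon,\log(1/\delta))$ and with probability $1-\delta$ returns a classifier $h$ with
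\[
\err_\D(h)\le C\cdot\opt_L(\D)+\epsilon .
\]
\end{theorem}

The results of \cite{SSS} are stated for transfer functions. Let $\phi:\R\to[0,1]$ be nondecreasing and $L$-Lipschitz with $\phi(0)=1/2$, for example the sigmoid $1/(1+e^{-4La})$. Let $h_w$ predict $+1$ with probability $\phi(\ip{w,x})$. It errs with probability at least $1/4$ whenever $y\ip{w,x}<1/(4L)$. Applying Theorem~\ref{thm:main} with $4L$ gives the following.

\begin{corollary}
In the same time one can achieve error $4C\inf_{\|w\|\le1}\err_\D(h_w)+\epsilon$, for every such $\phi$.
\end{corollary}

The constant factor is lost only against halfspaces of large variance.

\begin{theorem}\label{thm:exact}
Fix $\epsilon>0$ and let $\phi$ be the sigmoid. In time $\poly(\exp(L^{0.99}),\log(1/\delta))$ one can find, with probability $1-\delta$, a classifier of error at most
\[
\inf\bigl\{\err_\D(h_w):\ \|w\|\le1,\ \E\ip{w,x}^2\le L^{-1.96}\bigr\}+\epsilon .
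\]
\end{theorem}

We assume throughout that $L$ is sufficiently large. This is harmless, since $\opt_L$ is nonincreasing in $L$, and for bounded $L$ Theorem~\ref{thm:exact} follows from \cite{SSS}. Put
\[
A=L^{0.02},\qquad K=L^{0.989},\qquad N=\lceil\exp(L^{0.99})\rceil,\qquad m=N^3 .
\]
We work with measures on a finite sample $X$, whose repeated points are treated as distinct. We write $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mu)$, and $\clip$ for truncation to $[-1,1]$.

The first lemma is the central one. It provides a single small space that approximates every halfspace of small variance.

\begin{lemma}\label{lem:small}
Let $\sigma$ be a fixed multiple of $A$. Let $\mu$ be a probability measure on a finite set $X$ in the unit ball of $\R^n$, where $n\le L^3$. In time $\poly(|X|,N)$ one can compute a set $X_0$ with $\mu(X_0)=1-o(1)$ and a space $\V\subseteq\R^X$ of dimension at most $N$, with the following property. Suppose that $M(x)=L\ip{w,x}$, where $\|w\|\le1$ and $\|M\|_{2,\mu}\le\sigma$, and that $f:\R\to[-1,1]$ is nondecreasing and $2$-Lipschitz. Then some $g\in\V$ satisfies
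\[
\E_\mu\bigl[\,|g-f(M)|\,\mathbf 1_{X_0}\bigr]=o(1).
\]
The $o(1)$ terms tend to zero uniformly as $L\to\infty$.
\end{lemma}

A large variance helps the learner if it comes from a constant fraction of the points, because those points have a large margin. The second lemma reduces to this case by controlling the fourth moment.

A \emph{refinement} of $\mu$ is a random probability measure $\nu$ with $\E\nu=\mu$. Its \emph{entropy} is $\E\KL(\nu\|\mu)$. Entropies add when refinements are composed. Our procedure for drawing $\nu$ does not know $w$, but it may request \emph{hints}. A hint is a vector $u+g/\sqrt\tau$. Here $g$ is a fresh standard Gaussian vector, the procedure chooses $\tau\le\tO(K)$, and $u$ is a specified vector of norm at most one that depends on $w$ and the history. We will later replace the hints by pure noise.

\begin{lemma}\label{lem:four}
There are an absolute constant $C_0$ and a procedure with the following property. Let $\mu$ be a probability measure on a finite set $X\subset\R^d$ of points of norm $O(L)$, where $d\le L^{1.96}$. Let $M(x)=\ip{w,x}$ with $\|w\|\le1$. Using $O(1)$ hints and expected time $\poly(|X|,L)$, the procedure draws a refinement $\nu$ of entropy $\tO(K)$ with
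\[
\E\|M\|_{4,\nu}^2\le C_0\bigl(\|M\|_{2,\mu}^2+1\bigr).
\]
\end{lemma}

Together, the two lemmas produce features that correlate with any nearly separable labeling.

\begin{lemma}\label{lem:features}
There are an absolute constant $c_0>0$ and a randomized algorithm that, given $m$ unlabeled points, outputs in time $\poly(N)$ a space $\V\subseteq\R^m$ of dimension at most $N$ and weights $0\le\nu_i\le N/m$ with $\sum_i\nu_i\le1$. For any labeling whose empirical $\opt_L$ is at most $c_0$, with probability at least $1/N$,
\begin{equation}\label{eq:lp}
\max_{g\in\V}\ \sum_i\nu_i\bigl(1-|g_i-y_i|\bigr)\ge c_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be uniform on the sample, let $w$ be optimal, and let $M=L\ip{w,x}$. Obtain coordinates from the Gram matrix and project onto the top $\lfloor L^3\rfloor$ eigenvectors of $\E_\mu xx^T$. This matrix has trace at most one, so the change in $M$ has mean square at most $1/L$. Call a point \emph{noisy} if now $yM<1/2$. The noisy points have mass at most $c_0+4/L\le2c_0$. Write $M=M_1+M_2$, where $M_1$ is the contribution of the top $\lfloor L^{1.96}\rfloor$ eigenvectors. Then $\E_\mu M_2^2\le A^2$.

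Apply Lemma~\ref{lem:four} to $M_1$ repeatedly, for $\lceil\log_2L\rceil+3$ rounds. Let $\nu$ be the first measure in the sequence for which
\begin{equation}\label{eq:stop}
\|M_1\|_{2,\nu}\le1\qquad\text{or}\qquad\|M_1\|_{4,\nu}^2\le8C_0\|M_1\|_{2,\nu}^2 ,
\end{equation}
or the last measure if there is none. By Lemma~\ref{lem:four}, the expectation of $\|M_1\|_2^2\cdot\mathbf 1[\text{not yet stopped}]$ falls by a factor of four in each round. It starts at no more than $L^2$, so \eqref{eq:stop} fails with probability at most $1/64$. By optional stopping, $\nu$ is a refinement of $\mu$ of entropy $\tO(K)$. By Markov's inequality, the following all hold with probability at least $1/2$: condition \eqref{eq:stop}; the noisy points have $\nu$-mass at most $40c_0$; $\E_\nu M_2^2\le20A^2$; $\KL(\nu\|\mu)=\tO(K)$; and the time spent is $\poly(N)$.

Now run the same process with $u=0$ in every hint. The divergence of the original process from this one is $\tO(K)$, by the chain rule. Since $\KL(P\|Q)\ge P(S)\log(1/Q(S))-\log2$ for every event $S$, the event above still has probability $\exp(-\tO(K))$. The algorithm runs this version, which does not involve $w$, and outputs zero weights if time runs out. It guesses the stopping round and which of the following cases holds. Its guesses are correct with probability $\Omega(1/\log L)$.

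\emph{Case 1: $\|M_1\|_{2,\nu}\ge C_1A$}, where $C_1$ is a large constant. By \eqref{eq:stop} and the Paley--Zygmund inequality, $|M_1|\ge C_1A/2$ with probability at least $2c_1:=(9/16)(8C_0)^{-2}$. By Chebyshev's inequality for $M_2$, we have $|M|\ge A$ with probability at least $c_1$. Hence
\[
\E_\nu\bigl[1-|\clip(M/A)-y|\bigr]=\E_\nu[y\clip(M/A)]\ge c_1-80c_0 .
\]
Let $\V$ consist of the polynomials in $x$ of degree at most $L^{0.985}$. By Jackson's theorem it approximates $\clip(M/A)$ uniformly within $o(1)$.

\emph{Case 2: $\|M_1\|_{2,\nu}<C_1A$.} Then $\|M\|_{2,\nu}\le(C_1+5)A$ and $\E_\nu[y\clip(2M)]\ge1-80c_0$. Take $\V$ from Lemma~\ref{lem:small}, applied to $\nu$, and set the weights outside $X_0$ to zero.

In both cases, also set to zero all weights above $N/m$. Their total is at most $(\KL(\nu\|\mu)+1)/\log N=o(1)$. The claim follows with $c_0=c_1/100$.
\end{proof}

We will use the identity $\clip(g)=\frac12\int_{-1}^1\sgn(g-t)\,dt$. By Sauer's lemma, the functions $\sgn(g-t)$ with $g\in\V$ have at most $(m+1)^{N+1}$ patterns on $m$ points.

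\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the test that runs the algorithm of Lemma~\ref{lem:features} a total of $5N$ times and accepts if \eqref{eq:lp} ever holds. Each check is a linear program. If $\opt_L(\D)\le c_0/10$, the test accepts a sample from $\D$ with probability at least $0.9(1-e^{-5})$. Suppose instead that the labels are independent random signs. Since $1-|g-y|\le y\clip(g)$ and $\sum\nu_i^2\le N/m$, Hoeffding's inequality bounds the acceptance probability by
\[
5N(m+1)^{N+1}\exp\bigl(-c_0^2m/(2N)\bigr)=o(1).
\]

A hybrid argument turns the test into a weak learner, as in \cite{Vadhan,KL}. Choose $j\in[m]$ uniformly. Fill the other positions with examples from $\D$, replacing the labels after position $j$ by random signs, and fix the randomness of the test. Let $h(x)$ be its output with $(x,+1)$ in position $j$, minus its output with $(x,-1)$ there. Let $p_j$ be the acceptance probability when exactly the first $j$ labels are kept. Then $\E[yh(x)]=\frac2m\sum_j(p_j-p_{j-1})\ge1/m$. Repetition and validation yield, with high probability, a function $h$ with values in $[-1,1]$ and correlation at least $1/(4m)$.

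It remains to boost, for which we use the weights of \cite{DW,KK}. Start from $F=0$ and put $W=\min\{1,e^{-yF(x)}\}$. Suppose that $\E W>10\opt_L(\D)/c_0+\epsilon/2$. Then the distribution reweighted by $W$ has $\opt_L\le c_0/10$, and it can be sampled with $O(1/\epsilon)$ expected draws. Obtain $h$ for this distribution and add $\eta h$ to $F$, where $\eta=\epsilon/(8m)$. Let $\Phi(t)=e^{-t}$ for $t\ge0$ and $\Phi(t)=1-t$ otherwise. Since $\Phi'(yF)=-W$ and $\Phi''\le1$, the step decreases $\E\Phi(yF)$ by at least $\eta^2/2$. So within $O(\eta^{-2})$ rounds some $F$ satisfies
\[
\err_\D(\sgn F)\le\E W\le10\opt_L(\D)/c_0+\epsilon/2 .
\]
Cap the number of draws in each round, and select the best iterate on a validation set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $m$ labeled points and $m$ unlabeled points, one of the latter being the point to classify. Project onto $\lfloor L^3\rfloor$ dimensions as above, and apply Lemma~\ref{lem:small} to all $2m$ points in random order, with $\sigma=A/\sqrt\epsilon$. A fixed competitor $w$ satisfies its hypothesis with probability at least $1-\epsilon$. Choose $g\in\V$ to minimize $\sum|g_i-y_i|$ over the labeled points of $X_0$, and predict $+1$ with probability $(1+\clip g)/2$. The error on the labeled half is at most that of $h_w$, plus $o(1)$. The split into halves is independent of $(X_0,\V)$. By the pattern count and Hoeffding's inequality for sampling without replacement, the errors on the two halves differ by $o(1)$ in expectation. The expected error is thus at most $\err_\D(h_w)+\epsilon+o(1)$. Rescale $\epsilon$, repeat and validate.
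\end{proof}

\section{Hardness}\label{sec:hard}

The polynomial dependence on $1/\epsilon$ in Theorem~\ref{thm:main} is unlikely to be compatible with factor one. This follows from a reduction of Kalai, Klivans, Mansour and Servedio \cite{KKMS}, by keeping track of the margin.

\begin{assumption}\label{ass:lpn}
No algorithm running in time $\exp(O(n^{0.99}))$ distinguishes, for every $S\subseteq[n]$, uniform examples from $\{\pm1\}^n$ labeled by $\prod_{i\in S}x_i$ with noise rate $1/10$ from examples with random labels.
\end{assumption}

The algorithm of Blum, Kalai and Wasserman \cite{BKW} solves this problem in time $2^{O(n/\log n)}$.

\begin{theorem}
Under Assumption~\ref{ass:lpn}, Theorem~\ref{thm:main} is false with $C=1$.
\end{theorem}

\begin{proof}
We may assume that $|S|$ is odd, by also trying the instance in which a random coordinate is appended and multiplied into the label. The majority of the coordinates in $S$ has correlation $\pm\Omega(n^{-1/2})$ with their parity. After $x$ and $w$ are normalized, it has margin at least $1/n$ everywhere. Hence $\opt_n\le1/2-\Omega(n^{-1/2})$. A learner with factor one and $\epsilon$ a small multiple of $n^{-1/2}$ would predict with a measurable advantage, which is impossible for random labels.
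\end{proof}

\section{Related work}\label{sec:related}

\subsection{Margin analysis}

Ben-David and Simon \cite{BDS} gave a proper learner with exponent $\tO(L^2)$. Diakonikolas, Kane and Manurangsi \cite{DKM} showed that proper learning with any constant factor requires exponent $L^{2-o(1)}$, under the randomized Exponential Time Hypothesis. The improper learners of \cite{SSS,BS} are the closest to ours. Factor $O(L/\sqrt{\log L})$ is achievable in polynomial time \cite{LS,BS}. Daniely, Linial and Shalev-Shwartz \cite{DLS} showed that efficient learners with a kernel fixed in advance cannot do much better. Daniely \cite{Daniely} ruled out constant factors for halfspaces in polynomial time, assuming that random XOR formulas are hard to refute.

\subsection{Adapting to the distribution}

Polynomial regression is much faster under assumptions such as uniformity \cite{KKMS}. Without assumptions, Diakonikolas, Kane and Ren \cite{DKR} beat it for agnostic learning of disjunctions by adapting to the marginal. Esfandiari and Hajiaghayi \cite{EH} agnostically learn compositions of halfspaces on the $n$-cube in time $2^{O(n/\log\log n)}$. Alman, Patel and Servedio \cite{APS} learn functions of a constant number of halfspaces, without noise, in time $2^{\tO(\sqrt n)}$. Margin $1/L$ corresponds to dimension about $L^2$, so our exponent lies below the square root of the dimension.

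Several of our tools are borrowed. Guessing a Gaussian vector correlated with the target appears in \cite{APS}, and a related reweighting appears in \cite{BKS}. Our refinements are a form of Eldan's stochastic localization \cite{Eldan}, with a volume potential similar to that of \cite{DV}. Contracting a moment tensor with Gaussian vectors is a familiar step in tensor decomposition \cite{MSS}. The notion of cost in Appendix~\ref{app:small} is a form of the quantum adversary bound \cite{LMRSS}, and Lemma~\ref{lem:exp} adapts the conversion of that bound into algorithms \cite{BY,BJY}. Our algorithm is classical. The decomposition in Lemmas~\ref{lem:cubic}, \ref{lem:game} and~\ref{lem:gram} is, to our knowledge, new.

\section{Discussion}\label{sec:disc}

The degree needed to approximate a threshold does not determine the complexity of learning halfspaces to within a constant factor. Two questions remain. The first is whether exponent $L^{1-c}$ suffices for error $\opt_L+\epsilon$ at fixed $\epsilon$, under every distribution. We have not proved this. Our loss arises because a fourth moment bound gives a large margin to only a constant fraction of the points. The second question is the correct exponent. We know of no obstacle to a running time quasi-polynomial in $L$.

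\appendix

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Put $d=L^2/\sigma^2=\Theta(L^{1.96})$ and multiply all points by $\sqrt d$. Then
\[
\|x\|^2\le d,\qquad n\le d^2,\qquad M=\sigma\ip{w,x},\qquad\E_\mu\ip{w,x}^2\le1 .
\]
Discard points of measure zero, and set
\[
G=d^{1/45},\qquad k=\lceil G^4\rceil,\qquad q=8k .
\]
A direct polynomial approximation of $e^{it\ip{w,x}}$ has degree about $t\sqrt d$. To do better we write $x=F(x)+r(x)$. The part $F$ will be cheap to exponentiate, and the inner products $\ip{r(x),r(x')}$ will have small moments.

The norm of an indexed family includes the sum of squares over its free indices. For example, $\|(T_i\psi)\|^2=\sum_i\|T_i\psi\|^2$.

\subsection{Functions of small cost}

A \emph{dictionary} is a list of at most $d^2$ maps $x\mapsto\psi_x$ on $X$. Each has a positive integer weight $q_\psi$ and takes values in a unit sphere of dimension $d^{O(q_\psi)}$. A map into a unit ball is made to take values in a sphere by padding it with one coordinate. Let $\cP_D$ be the span of all products of coordinates of dictionary maps with total weight at most $D$. It has a spanning set of size $d^{O(D)}$.

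An \emph{elementary kernel} is a function on $X\times X$ of the form
\[
\ip{u_x,\ (\psi_x-\psi_{x'})\otimes v_{x'}},\qquad\|v_{x'}\|\le1,
\]
or of this form with $x$ and $x'$ exchanged. Here $\psi$ is in the dictionary, and $u,v$ are otherwise arbitrary. Its \emph{cost} is $q_\psi(\E_\mu\|u_x\|^2)^{1/2}$. A function $F:X\to\R$ has cost at most $c$ if $F(x)-F(x')$ is a sum of elementary kernels of total cost at most $c$. For $F:X\to\R^n$ we use the same definition, with $u$, but not $v$, carrying the coordinate index $i$. Cost is homogeneous and subadditive.

\begin{lemma}\label{lem:exp}
Let $F:X\to\R$ have cost at most $c$, where $c\ge1$, and let $\eta\in(0,1/2)$. There is a complex combination $g$ of functions in $\cP_D$, where $D=O(c\eta^{-2}\log(c/\eta))$, such that $|g|\le2$ and $\E_\mu|g-e^{iF}|\le2\eta$.
\end{lemma}

\begin{proof}
For each elementary kernel, adjoin a new unit vector $e_0$ and take the reflection $I-(e_0-\psi_x)(e_0-\psi_x)^T$, which sends $e_0$ to $\psi_x$. Let $O_x$ be the direct sum of these reflections, each tensored with an identity. We keep this name when further identity factors are added. Let $\|\cdot\|_*^2$ be the squared norm in which each block is multiplied by its weight. Balancing the norms of $u$ and $v$ in each block gives
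\[
F(x)-F(x')=\ip{a_x,(O_x-O_{x'})b_{x'}},\qquad\E\|a_x\|_*^2\le c,\quad\E\|b_x\|_*^2\le c .
\]
Let $f=e^{iF}$, and let $\chi_x\in L^2[0,1]$ be the function $s\mapsto e^{isF(x)}$. Put $\alpha_x=-iO_xa_x\otimes\chi_x$ and $\beta_x=b_x\otimes\chi_x$. With inner products conjugate-linear in the first argument,
\[
1-\overline{f(x)}f(x')=i\,(F(x)-F(x'))\ip{\chi_x,\chi_{x'}}=\ip{\alpha_x,(I-O_xO_{x'})\beta_{x'}} .
\]
The left side is a Hermitian kernel, so the identity also holds with $\alpha$ and $\beta$ exchanged. Put $\xi_x=\frac12(\alpha_x+\beta_x)\oplus\frac12O_x(\alpha_x-\beta_x)$. Averaging the two identities, and using $O_x(I-O_xO_{x'})O_{x'}=-(I-O_xO_{x'})$, gives
\[
1-\overline{f(x)}f(x')=\ip{\xi_x,\xi_{x'}}-\ip{O_x\xi_x,O_{x'}\xi_{x'}},\qquad\E\|\xi_x\|_*^2\le c .
\]
Thus the vectors $(1,O_x\xi_x)$ and $(f(x),\xi_x)$ have the same Gram matrix. Hence a single contraction $U$ maps the former to the latter for all $x$.

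For $|\zeta|<1$, let $Z$ multiply each block by $\zeta^{q_\psi}$. Suppressing $x$, define $f_\zeta$ and $\xi_\zeta$ by $U(1,OZ\xi_\zeta)=(f_\zeta,\xi_\zeta)$. In terms of the blocks of $U$,
\[
f_\zeta=U_{00}+\sum_{l\ge0}U_{01}OZ\,(U_{11}OZ)^l\,U_{10}.
\]
Since $U$ is a contraction, $|f_\zeta|\le1$. So the coefficient of $\zeta^j$ is bounded by one, and by the formula it is a combination of functions in $\cP_{2j}$. Subtracting the two relations for $U$ gives, for $\zeta\in(0,1)$,
\[
|f-f_\zeta|^2\le\|(I-Z)\xi+Z(\xi-\xi_\zeta)\|^2-\|\xi-\xi_\zeta\|^2\le\ip{\xi,(I-Z)\xi}\le(1-\zeta)\|\xi\|_*^2 .
\]
The middle step is convexity in each block. Take $1-\zeta=\eta^2/c$ and truncate the power series where its tail is at most $\eta$.
\end{proof}

The next lemma supplies functions of small cost. Passing to a tensor power of $\psi$ reduces the last term by a factor of $q$, and the third term carries no factor of $q$. Both facts are needed in Lemma~\ref{lem:gram}.

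\begin{lemma}\label{lem:cubic}
Let $r:X\to\R^n$ satisfy $\|r\|^2\le d$. Suppose that the dictionary contains $r/\sqrt d$ with weight one and $\psi$ with weight $q$. Let $T_i,T_{ij}$ be symmetric matrices, and write $T_i[r]=\sum_jr_jT_{ij}$. The function with coordinates $F_i=\ip{\psi,T_i\psi}+\ip{\psi,T_i[r]\psi}$ has cost at most a constant times
\begin{equation}\label{eq:price}
\max_x\Bigl(q\|(T_i\psi)\|+q^3\|(T_i[r]\psi)\|+\sqrt d\,\|(\ip{\psi,T_{ij}\psi})\|+\tfrac{\sqrt d}q\|(T_{ij}\psi)\|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Primes denote values at $x'$. The first summand of $F_i$ has difference $\ip{T_i\psi,\psi-\psi'}+\ip{T_i\psi',\psi-\psi'}$, which accounts for the first term.

Let $s=q^2$ and $\Psi=\psi^{\otimes s}$, and let $\bar T_{ij}$ be the average of $T_{ij}$ acting on each of the $s$ factors. The second summand equals $\ip{\Psi,\bar T_i[r]\Psi}$, so its difference is
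\[
\ip{\bar T_i[r]\Psi,\Psi-\Psi'}+\ip{\bar T_i[r']\Psi',\Psi-\Psi'}+\sum_j\ip{\bar T_{ij}\Psi,\Psi'}(r_j-r_j').
\]
Expand $\Psi-\Psi'=\sum_a\psi^{\otimes(a-1)}\otimes(\psi-\psi')\otimes\psi'^{\otimes(s-a)}$. This writes the first inner product as $s$ elementary kernels of weight $q$, each with $\|u\|\le\|(T_i[r]\psi)\|$. The second is treated symmetrically. The last sum is one elementary kernel of weight one, with $u=\sqrt d\,(\bar T_{ij}\Psi)$ and $v=\Psi'$. Finally, $\|\bar T_{ij}\Psi\|^2\le\ip{\psi,T_{ij}\psi}^2+\|T_{ij}\psi\|^2/s$.
\end{proof}

\subsection{The decomposition}

For $r\in\R^n$, let $p=p(r)$ be the vector of all monomials of degree at most $q$. A \emph{test} consists of a matrix $\rho\succ0$ and symmetric matrices $S_i,S_{ij}$, all indexed by these monomials. Write $|S|^2=p^TS\rho^{-1}Sp$ and $S_i[r]=\sum_jr_jS_{ij}$, and define
\begin{align*}
B(r)&=p^T\rho p+q^2\sum_i|S_i|^2+q^6\sum_i|S_i[r]|^2+\sqrt d\,\|(p^TS_{ij}p)\|+\frac d{q^2}\sum_{ij}|S_{ij}|^2,\\
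\Gamma(r)&=\sum_ir_i\,p^TS_ip+\sum_{ij}r_ir_j\,p^TS_{ij}p-G\,B(r).
\end{align*}
As a function of the test, $B$ is convex, $\Gamma$ is concave, and both are homogeneous of degree one.

Given a test, set $\psi=\rho^{1/2}p/\sqrt B$, which has norm at most one, and $T=\rho^{-1/2}S\rho^{-1/2}$ for each of its matrices $S$. Each of the four terms in \eqref{eq:price} is then at most one, and the function of Lemma~\ref{lem:cubic} satisfies
\begin{equation}\label{eq:gain}
\|F\|\le1,\qquad\ip{r,F}=G+\Gamma(r)/B(r).
\end{equation}
Let $\pi$ be uniform on $[-n^{-1/2},n^{-1/2}]^n$. We use it only to keep moment matrices well conditioned. By \eqref{eq:gain}, $\Gamma\le-(G-1)B$ on its support.

\begin{lemma}\label{lem:game}
In time $\poly(|X|,d^q)$ one can compute a dictionary, a decomposition $x=F(x)+r(x)$, and a probability measure $\omega\le(1+1/\log d)\mu$, with the following properties. The function $F$ has cost $\tO(d/G)$, with known kernels; $\|r\|^2\le d$; and $\E_\omega\Gamma(r(x))+\E_\pi\Gamma\le0$ for every test.
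\end{lemma}

\begin{proof}
Start from $r=x$. Consider the game with payoff $\E_\omega\Gamma(r(x))$. The minimizer chooses $\omega$ as in the statement, and the maximizer chooses a test with $\E_\pi B\le1$. The minimax theorem applies. Expansion in Legendre polynomials shows that $\E_\pi pp^T\succeq d^{-O(q)}I$, so all tests and payoffs in this game are bounded by $d^{O(q)}$. Solving it to constant additive accuracy is therefore a semidefinite program that takes time $\poly(|X|,d^q)$. We obtain either a test with positive payoff against every $\omega$, or an $\omega$ with payoff at most $3$ against every test.

In the second case, homogeneity gives $\E_\omega\Gamma\le3\E_\pi B\le-\E_\pi\Gamma$ for all tests, and we stop.

In the first case, $\Gamma(r(x))>0$ on a set of $\mu$-measure at least $1/(2\log d)$. Define $\psi$ as above on that set and as zero elsewhere. Pad it, and extend the matrices $T$ by zeros. Add $\psi$ and $r/\sqrt d$ to the dictionary, and subtract from $r$ the function of Lemma~\ref{lem:cubic} multiplied by $G$. By \eqref{eq:gain}, this decreases $\|r\|^2$ by at least $G^2$ on the set and changes nothing elsewhere. So there are $\tO(d/G^2)$ steps, each of cost $O(G)$. The tensor powers in the kernels are kept implicit.
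\end{proof}

\subsection{Moments of the residual}

For the Gaussian measure, multiplication by a coordinate is the sum of a lowering operator and its adjoint, and the commutator of these operators is the identity. We show that the absence of a successful test forces an approximate version of this structure.

\begin{lemma}\label{lem:gram}
Let $r,r'$ be independent and identically distributed in $\R^n$, with $\|r\|^2\le d$ and $\E pp^T\succ0$. If $\E\Gamma(r)\le0$ for every test, then $\|\ip{r,r'}\|_{2k}\lesssim G\sqrt{kd}$.
\end{lemma}

For a family $P=(P_a)$ of real square matrices, put $\col(P)=\|\sum P_a^TP_a\|^{1/2}$ and $\row(P)=\|\sum P_aP_a^T\|^{1/2}$. Both are norms, and both are submultiplicative for product families $(P_aP'_b)_{a,b}$. Multiplying a block row by a block column gives
\begin{equation}\label{eq:rc}
\Bigl\|\sum_aP_aWP'_a\Bigr\|\le\row(P)\,\|W\|\,\col(P').
\end{equation}
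In particular, $\|\sum P_a\otimes P'_a\|$ is at most both $\row(P)\col(P')$ and $\col(P)\row(P')$. We also use Haagerup's Cauchy--Schwarz inequality \cite[Chapter 7]{Pisier}:
\begin{equation}\label{eq:haagerup}
\Bigl\|\sum P_a\otimes P'_a\Bigr\|^2\le\Bigl\|\sum P_a\otimes P_a\Bigr\|\,\Bigl\|\sum P'_a\otimes P'_a\Bigr\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Let $\cH_l$ be the space of polynomials of degree at most $l$, with the $L^2$ inner product. The hypothesis is invariant under a change of basis, so take $p$ to be an orthonormal basis of $\cH_q$. Let $R_i=\E r_ipp^T$ and $R_{ij}=\E r_ir_jpp^T$, and let $J$ project onto $\cH_{q-1}$. On that subspace $R_i$ is multiplication by $r_i$. Thus
\begin{equation}\label{eq:commute}
JR_{ij}J=JR_iR_jJ=JR_jR_iJ .
\end{equation}
Also, the family $(R_i)$ has row and column norms at most $\sqrt d$.

\medskip\noindent\emph{Step 1: duality.} Consider all families of the form
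\begin{equation}\label{eq:dual}
\Bigl(b_i+b_i^T,\quad\E[Q_{ij}pp^T]+\E[r_j(pg_i^T+g_ip^T)]+e_{ij}+e_{ij}^T\Bigr).
\end{equation}
Here $b_i,e_{ij}$ are matrices, $g_i$ are vector-valued functions of $r$, and $Q_{ij}$ are scalar functions of $r$. They are subject to
\[
\|(Q_{ij}(r))\|\le G\sqrt d,\qquad
q^{-2}\sum b_i^Tb_i+q^{-6}\sum\E g_ig_i^T+\frac{q^2}d\sum e_{ij}^Te_{ij}\preceq G^2I .
\]
These families form a compact convex set. To find its support function at $(S_i,S_{ij})$, attach the multiplier $\rho/G$ to the matrix constraint, which is strictly feasible, and complete the squares. For example,
\[
\sup_b\ \bigl\{2\tr(Sb)-\tr(\rho b^Tb)/(Gq^2)\bigr\}=Gq^2\tr(S\rho^{-1}S)=Gq^2\,\E|S|^2 .
\]
The result is $\inf_{\rho\succ0}G\,\E B$. So the hypothesis says that no hyperplane separates $(R_i,R_{ij})$ from this set. Hence $(R_i,R_{ij})$ has the form \eqref{eq:dual}.

In the grading by $\cH_l\ominus\cH_{l-1}$, the matrix $R_i$ is block tridiagonal. Replace $b_i$ by its block tridiagonal part. Each block diagonal is an average of unitary conjugates of $b_i$ multiplied by phases, so $\col(b)$ at most triples. Now
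\[
R_i=b_i+b_i^T,\qquad\col(b)\le\lambda:=3Gq,\qquad\row(b)\le\sqrt d+\lambda\le2\sqrt d .
\]
Put $\gamma_i=\E pg_i^T$ and $\hat Q_{ij}=\E Q_{ij}pp^T$. By Bessel's inequality, $\col(\gamma)\le\lambda':=Gq^3$. Also $\col(e)\le G\sqrt d/q$. Write $P\equiv P'$ if $JPJ=JP'J$. Then
\begin{equation}\label{eq:second}
R_iR_j\equiv\hat Q_{ij}+R_j\gamma_i+\gamma_i^TR_j+e_{ij}+e_{ij}^T .
\end{equation}
Since $\sqrt d=G^{22.5}$, our parameters satisfy $\lambda\le\lambda'$, $\lambda^2\lambda'\le G^2\sqrt d$ and $\lambda^4\le\sqrt d$.

\medskip\noindent\emph{Step 2: the commutator.} Let $D_{ij}=b_ib_j^T-b_j^Tb_i$. Its row and column norms are at most $4\lambda\sqrt d$. For doubly indexed families, write
\[
\{P,P'\}=\Bigl\|\sum_{ij}JP_{ij}J\otimes JP'_{ij}J\Bigr\| .
\]
For a family $\alpha$, let $W_\alpha=\sum_ib_i\otimes\alpha_i^T$, which has norm at most $\lambda\col(\alpha)$. For any families $\alpha,\beta$,
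\[
\sum_{ij}D_{ij}\otimes\alpha_i^T\beta_j=W_\alpha W_\beta^T-\sum_j(b_j^T\otimes I)W_\alpha(I\otimes\beta_j).
\]
By \eqref{eq:rc},
\begin{equation}\label{eq:type1}
\{D_{ij},\alpha_i^T\beta_j\}\le2\lambda^2\col(\alpha)\col(\beta).
\end{equation}
We also need the opposite order of indices:
\begin{equation}\label{eq:type2}
\{D_{ij},b_j^T\beta_i\}\lesssim\lambda^2\sqrt d\,\col(\beta).
\end{equation}
Here we use that multiplication operators commute. By \eqref{eq:commute},
\[
D_{ij}\equiv D_{ji}-(b_i^Tb_j^T-b_j^Tb_i^T)-(b_ib_j-b_jb_i).
\]
The first term is covered by \eqref{eq:type1}. The second has row norm at most $2\lambda^2$, while $\col(b_j^T\beta_i)\le2\sqrt d\col(\beta)$. For the third, apply \eqref{eq:rc} to
\[
\sum_{ij}b_ib_j\otimes b_j^T\beta_i=\sum_i(b_i\otimes I)W_b(I\otimes\beta_i),\qquad
\sum_{ij}b_jb_i\otimes b_j^T\beta_i=W_b\sum_ib_i\otimes\beta_i .
\]
This proves \eqref{eq:type2}.

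Substituting $R_i=b_i+b_i^T$ into \eqref{eq:second} gives
\[
D_{ij}-\hat Q_{ij}\equiv b_j^T(\gamma_i-b_i)+(\gamma_i-b_i)^Tb_j+\bigl[b_j\gamma_i-b_ib_j+e_{ij}\bigr]+\bigl[\gamma_i^Tb_j^T-b_i^Tb_j^T+e_{ij}^T\bigr].
\]
The first bracket has column norm, and the second has row norm, at most $2\lambda\lambda'+G\sqrt d/q$. Together with \eqref{eq:type1} and \eqref{eq:type2}, this gives
\[
\{D,D-\hat Q\}\lesssim\lambda^2\lambda'\sqrt d+\lambda Gd/q\lesssim G^2d .
\]
The operator $\sum\hat Q_{ij}\otimes\hat Q_{ij}$ is a compression of multiplication by $\sum Q_{ij}(r)Q_{ij}(r')$, so $\{\hat Q,\hat Q\}\le G^2d$. By \eqref{eq:haagerup}, $\{D,D\}\le(\{D,D\}\,G^2d)^{1/2}+O(G^2d)$. Hence $\{D,D\}\lesssim G^2d$.

Let $\bb=\sum_ib_i\otimes b_i$. Then
\[
\bb\bb^T-\bb^T\bb=\sum_{ij}\bigl(D_{ij}\otimes D_{ij}+D_{ij}\otimes b_j^Tb_i+b_j^Tb_i\otimes D_{ij}\bigr).
\]
Using \eqref{eq:type2} once more, we find $\Delta=O(G^2d)$ such that
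\begin{equation}\label{eq:ccr}
\|\bb^T\Psi\|^2\le\|\bb\Psi\|^2+\Delta\|\Psi\|^2\qquad\text{for all }\Psi\in\cH_{q-1}\otimes\cH_{q-1}.
\end{equation}

\medskip\noindent\emph{Step 3: the norm of $\bb$.} Let $\Psi\in\cH_k\otimes\cH_k$ be a unit vector. View it as a matrix of rank at most $d^{3k}$, so that its trace norm is at most $d^{3k/2}$. The map $\bb$ multiplies trace norms by at most $\lambda^2$, because $\sum_i\|b_iu\|\|b_iv\|\le\lambda^2\|u\|\|v\|$. Hence $\|\bb^{6k}\Psi\|^2\le\lambda^{24k}d^{3k}\le d^{6k}$. So one of the ratios $t_j=\|\bb^{j+1}\Psi\|^2/\|\bb^j\Psi\|^2$ with $j<6k$ is at most $d$. We consider the ratios up to the first such one.

By tridiagonality, all these vectors lie in $\cH_{7k}\otimes\cH_{7k}$, where \eqref{eq:ccr} applies. If $\Phi=\bb^j\Psi/\|\bb^j\Psi\|$, then $\|\bb^T\bb\Phi\|\ge\ip{\Phi,\bb^T\bb\Phi}=t_j$. Applying \eqref{eq:ccr} to $\bb\Phi$ gives $t_j^2\le t_jt_{j+1}+\Delta t_j$, so $t_j\le t_{j+1}+\Delta$. Therefore $t_0\le d+6k\Delta$. By \eqref{eq:ccr}, both $\bb$ and $\bb^T$ have norm $O(G\sqrt{kd})$ on $\cH_k\otimes\cH_k$.

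On this space, multiplication by $\ip{r,r'}$ is $\sum R_i\otimes R_i=\bb+\bb^T+W_b+W_b^T$, and $\|W_b\|\le\lambda^2$. Apply this operator $k$ times to the constant function.
\end{proof}

\subsection{Completing the proof}

Run the algorithm of Lemma~\ref{lem:game}, and add $x/\sqrt d$ and the final $r/\sqrt d$ to the dictionary with weight one. Define the seminorm $\|v\|_r=\|\ip{v,r}\|_{2k,\omega}$. Lemma~\ref{lem:gram}, applied to the equal mixture of $\pi$ and the law of $r$ under $\omega$, shows that
\[
\bigl(\E_\omega\|r(x)\|_r^{2k}\bigr)^{1/2k}\lesssim G\sqrt{kd}.
\]

Let $s=\tO(d/G)$ be the total cost of the kernels of $F$. The function $\ip{v,F}$ has cost at most $\sum_a(v^TC_av)^{1/2}$, where $C_a$ is the second moment matrix, in the index $i$, of $q_\psi u$ for the $a$-th kernel. These matrices can be computed without forming tensor powers. The numbers $s_a=(\tr C_a)^{1/2}$ sum to $s$. Put $C=s\sum_aC_a/s_a$, omitting zero terms. Then $\tr C=s^2$, and by Cauchy--Schwarz $\ip{v,F}$ has cost at most $(v^TCv)^{1/2}$.

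Let $H=G^{2/3}$. Let $P_0$ project onto the eigenvectors of $\E_\mu xx^T$ with eigenvalue above $H$. Let $P_1$ project onto the eigenvectors of $(I-P_0)C(I-P_0)$ with eigenvalue above $d/H$. Then $P_1$ has rank at most $s^2H/d=\tO(d/H^2)$ and is orthogonal to $P_0$. Hence $\E_\mu\|P_1x\|^2=\tO(d/H)$. The measures $\omega$ and $\mu$ are within $1/\log d$ in total variation. By Markov's inequality, we can thus compute a set $X_0$ of $\mu$-measure $1-o(1)$ on which
\[
\omega\ge\mu/2,\qquad\|r(x)\|_r=\tO(G\sqrt{kd}),\qquad\|P_1x\|=\tO(\sqrt{d/H}).
\]

Let $T=\sigma\log L$, and note that $T\le H=d^{2/135}$. Fix $w$ as in Lemma~\ref{lem:small}. Since $\E_\mu\ip{w,x}^2\le1$, we have $\|P_0w\|^2\le1/H$. Put $w'=w-P_0w-P_1w$ and $\tau=k/(3T)$, and let $v$ minimize $\|w'-v\|^2+\|v\|_r^2/\tau^2$. Comparison with zero gives $\|v\|_r\le\tau$. Perturbing $v$ in a direction $u$ gives $|\ip{w'-v,u}|\le\|u\|_r/\tau$. Now decompose
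\[
\ip{w,x}=\bigl[\ip{P_0w+P_1w,x}+\ip{w'-v,r}\bigr]+\ip{v,r}+\ip{w',F}.
\]
For $|t|\le T$ we approximate the three corresponding factors of $e^{it\ip{w,x}}$, with $\eta=1/\log^2L$.
\begin{enumerate}
\item On $X_0$ the bracket is $\tO(\sqrt{d/H}+TG\sqrt{d/k})=\tO(\sqrt{d/H})$. A Taylor polynomial of degree $\tO(T\sqrt{d/H})$ approximates its factor within $\eta$, uniformly on $X_0$.
\item The Taylor polynomial of degree $2k-1$ approximates $e^{it\ip{v,r}}$ in $L^1(\omega)$ within $(T\tau)^{2k}/(2k)!\le4^{-k}$.
\item The function $t\ip{w',F}$ has cost at most $T\sqrt{d/H}$, so Lemma~\ref{lem:exp} applies to its factor.
\end{enumerate}
The first and third approximations are bounded by $2$ on $X_0$. So the product of the three has error $O(\eta)$ in $L^1(\mu)$ on $X_0$. Its real and imaginary parts lie in $\V=\cP_D$, where
\[
D=\tO\bigl(T\sqrt{d/H}\bigr)=\tO\bigl(L\,d^{-1/135}\bigr)\le L^{0.986}.
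\]
Thus $\dim\V\le N$.

Finally, $|M|\le T$ except with probability $1/\log^2L$. Extend $f$ from $[-T,T]$ by reflection to a function of period $4T$. It is $2$-Lipschitz and has variation at most $4$ per period. Its Fej\'er mean with frequencies up to $\log L$ therefore has uniform error $o(1)$. Its $j$-th Fourier coefficient is $O(1/|j|)$, so the coefficients of this mean have absolute sum $O(\log L)$. Replacing each exponential by its approximation adds error $O(\eta\log L)=o(1)$. \qed

\section{Proof of Lemma~\ref{lem:four}}\label{app:four}

The notation of this appendix is independent of Appendix~\ref{app:small}. Let $R=O(L)$ bound the norms of the points, and let $\ell$ be a large constant multiple of $\log L$.

We argue by recursion on the dimension. If $d\le K$, draw $x\sim\mu$ and condition on its cell in a grid with cells of diameter one. The entropy is $\tO(K)$, and $\|M\|_{4,\nu}\le\|M\|_{2,\nu}+1$.

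Otherwise put $r=d/K\in[1,K]$. We will make two recursive calls in dimension at most $9r^2$, with $R$ doubled. The bound on $9d/K^2$ is squared at each level, and it starts at $9L^{-0.018}$. So there are at most six levels, and we may lose a constant factor at each.

For a measure $\nu$, put
\[
\Sigma_\nu=\Cov_\nu(x)+I,\qquad z=\Sigma_\nu^{-1/2}(x-\E_\nu x).
\]
Then $\|z\|\le2R$ and $\E zz^T\preceq I$. Call $\nu$ \emph{regular} if $\Var(z^TZz)\le r\|Z\|_F^2$ for all matrices $Z$. This is an eigenvalue condition, so it can be checked.

\subsection{Locating large fourth moments}

Let $\nu$ be regular. In this subsection $z$ may also be replaced by its projection onto any subspace. Let $C=\E zz^T$, and let $\kappa$ be the fourth cumulant tensor of $z$. Its contraction with two vectors is the matrix
\[
\kappa(a,b)=\Cov\bigl(\ip{a,z}\ip{b,z},\,zz^T\bigr)-Cab^TC-Cba^TC .
\]
Regularity implies that $\kappa$ has operator norm at most $3r$ as a map on matrices, that $\E\|z\|^4\le2d^2$, and that
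\begin{equation}\label{eq:contract}
\|\kappa(a,b)\|_F^2\lesssim r\,\E\ip{a,z}^2\ip{b,z}^2+\|a\|^2\|b\|^2 .
\end{equation}
Let $\Lambda=\max_{\|v\|\le1}\|\kappa(v)\|_F^2$, where $\kappa(v)$ is the contraction with one vector. This is again an eigenvalue. Put $\tau=\ell^2(\sqrt\Lambda+r)$.

\begin{lemma}\label{lem:decode}
Let $\theta>0$ and $\|u\|^2\le\theta$. Let $a=u+\sqrt{\theta/\tau}\,g$ and $a'=u+\sqrt{\theta/\tau}\,g'$, where $g,g'$ are independent standard Gaussian vectors. Let $U$ be spanned by the eigenvectors of $\kappa(a,a')$ with eigenvalue above $4\theta$. With probability at least $1-L^{-100}$,
\[
\dim U\le\|\kappa(u,u)\|_F^2/\theta^2,\qquad\E\ip{u,z}^2\ip{v,z}^2\le15\,\theta\|v\|^2\quad\text{for all }v\perp U .
\]
\end{lemma}

\begin{proof}
We use the following bound for Gaussian series of $d_1\times d_2$ matrices \cite{Tropp}. If $\|\sum B_iB_i^T\|$ and $\|\sum B_i^TB_i\|$ are at most $s^2$, then $\Pr[\|\sum g_iB_i\|>ts]\le(d_1+d_2)e^{-t^2/2}$.

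Let $Y=\E\ip{u,z}^2zz^T$, so that $Y-3\theta I\preceq\kappa(u,u)\preceq Y$. Let $W=(Y+\theta I)^{-1/2}$. By the symmetry of $\kappa$ and \eqref{eq:contract},
\[
v^T\sum_i\kappa(u,e_i)^2\,v=\|\kappa(u,v)\|_F^2\lesssim r\,v^T(Y+\theta I)v .
\]
Since $W^2\preceq I/\theta$, the series $\sqrt{\theta/\tau}\,W\kappa(u,g+g')W$ has $s^2\lesssim r/\tau\le\ell^{-2}$. So its norm is at most $1/4$ with high probability.

Given $g'$, the series $\kappa(g,g')$ has $s$ equal to the norm of the map $v\mapsto\kappa(v,g')$ into matrices with the Frobenius norm. This map is itself a Gaussian series in $g'$, with $s\le\max\{\sqrt\Lambda,3r\}$. Two applications of the bound with $t=\sqrt\ell$ give $\|\kappa(g,g')\|\le\tau/4$.

Therefore $\kappa(a,a')-\kappa(u,u)$ lies between $\pm\frac12(Y+\theta I)$, and so
\[
\tfrac12Y-\tfrac72\theta I\preceq\kappa(a,a')\preceq\tfrac32\kappa(u,u)+2\theta I .
\]
Both claims follow.
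\end{proof}

We would like to apply this lemma with hints in place of $a,a'$. That requires $\tau=\tO(K)$. If $\tau$ is larger, we apply the lemma to a random data point instead, and obtain a refinement that shrinks the covariance.

\subsection{Refining the measure}

Our potential is $\log\det\Sigma_\nu\in[0,\tO(d)]$. We describe two kinds of step. Each decreases the potential in expectation by at least $L^{-O(1)}$, and by $\Omega(r/\ell^3)$ times the entropy of the step. Repeating them until neither applies thus takes $\poly(L)$ expected steps and has entropy $\tO(d/r)=\tO(K)$. In the coordinates $z$, the matrix $\Sigma_\nu$ is the identity.

\medskip\noindent\emph{First kind.} Suppose that $\nu$ is not regular, as witnessed by $Z$ with $\|Z\|_F=1$. Let $f$ be $z^TZz$ normalized to mean zero and variance one. Then $|f|\le8R^2$, and $B=\E fzz^T$ has $\|B\|_F^2>r$. With $s=1/(8R^2)$, pass to $(1\pm sf)\nu$ with a random sign. The entropy is at most $s^2$. The new matrices are at most $I\pm sB$, so the potential changes on average by at most $\frac12\log\det(I-s^2B^2)\le-s^2r/2$.

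\medskip\noindent\emph{Choice of a subspace.} Suppose that $\nu$ is regular. For a subspace $V$, define $\kappa,\Lambda,\tau$ using the projection of $z$ onto $V$, and let $F=\|\kappa\|_F^2$. Start from $V=\R^d$ and repeatedly remove a direction attaining $\Lambda$. Each removal decreases $F$ by at least $\Lambda$. Initially $F\le L^{O(1)}$, so within $\lceil r^2\rceil$ removals we reach a subspace with
\begin{equation}\label{eq:flat}
\Lambda\le\ell(F+1)/r^2 .
\end{equation}
If now $\Lambda\le\ell^4K^2$, we stop refining.

\medskip\noindent\emph{Second kind.} Otherwise \eqref{eq:flat} gives $F\gtrsim r^2\Lambda/\ell\ge\ell^3d^2$. Write $\bar z$ for the projection of $z$ onto $V$, and put $Q(u)=\E\ip{u,\bar z}^4$. The tensors $\E\bar z^{\otimes4}$ and $\kappa$ differ by at most $3d$ in Frobenius norm. Hence
\[
\bar Q:=\E Q(\bar z)=\|\E\bar z^{\otimes4}\|_F^2\gtrsim F .
\]
Let $\theta_j=2^jd$ for $0\le j\le J$, where $J=O(\log L)$ is the first index with $\theta_J\ge16R^4$. Draw $x\sim\nu$. For each $j$, generate $a_j,a_j'$ and $U_j$ as in Lemma~\ref{lem:decode}, with $u=\bar z$ and $\theta=\theta_j$. Let $P_j$ project onto $\sum_{i\ge j}U_i$, and let $P_{J+1}=0$.

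The guarantee of that lemma applies for $j\ge j_0$, where $j_0$ is the first index with $\theta_{j_0}\ge\|\bar z\|^2$. Its failure probability contributes negligibly to the expectations below. Split $\bar z$ into $(I-P_{j_0})\bar z$ and the vectors $(P_j-P_{j+1})\bar z$ for $j\ge j_0$. The first is orthogonal to $U_{j_0}$, and the others are orthogonal to $U_{j+1}$. For $j=J$ we use $\|Y\|\le\theta_J$ instead. Cauchy--Schwarz for the quadratic form $Y$ now gives
\[
Q(\bar z)\lesssim\ell\Bigl(\sum_j\theta_j\|P_jz\|^2+(d+\|\bar z\|^2)\|\bar z\|^2\Bigr).
\]
By Lemma~\ref{lem:decode}, \eqref{eq:contract} and $\Pr[\|\bar z\|^2>\theta_j]\le2d^2/\theta_j^2$, we also have $\E\dim U_j\lesssim(r\bar Q+d^3)/\theta_j^2$. Since $\bar Q\gtrsim\ell^3d^2$, it follows that
\begin{equation}\label{eq:sums}
\sum_j\theta_j\,\E\|P_jz\|^2\gtrsim\bar Q/\ell,\qquad
\sum_j\theta_j\,\E\tr P_j\lesssim\bar Q/K+d^2=o(\bar Q/\ell).
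\end{equation}

Choose $j$ with probability $\theta_j/\Theta$, where $\Theta=\sum_j\theta_j$. Pass to the conditional law of $x$ given $(a_i,a_i')_{i\ge j}$. The pair with index $i$ carries information at most $\tau\E\|\bar z\|^2/\theta_i\le d\tau/\theta_i$. So this refinement has entropy $O(\ell d\tau/\Theta)$.

In the coordinates $z$, the new matrix is at most $S=\E[zz^T\mid(a_i,a_i')_{i\ge j}]+\Sigma_\nu^{-1}$, and $\E S=I$. The projection $P_j$ is determined by the conditioning. Apply the inequality $\log\det S\le\tr(BS)-d-\log\det B$ with $B=I-P_j/2$. Given $j$, the potential falls on average by at least $\frac12\E\|P_jz\|^2-\E\tr P_j$. By \eqref{eq:sums}, the overall expected decrease is $\Omega(\bar Q/(\ell\Theta))$. Its ratio to the entropy is at least a constant times
\[
\frac F{\ell^2d\tau}\gtrsim\frac{r^2\Lambda}{\ell^5d\sqrt\Lambda}\ge\frac r{\ell^3},
\]
as required.

\subsection{The recursion}

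When the refinement stops, $\nu$ is regular, $V$ has codimension at most $2r^2$, and $\tau=\tO(K)$. Write $M=\E_\nu M+\ip{u,z}$, where $u=\Sigma_\nu^{1/2}w$ satisfies $\|u\|^2\le\Var_\nu M+1$. Split $u=u_0+u_V$, with $u_0\perp V$ and $u_V\in V$.

Request two hints in $V$ for $u_V/\|u_V\|$, or for zero if $u_V=0$, and compute $U\subseteq V$ as in Lemma~\ref{lem:decode} with $\theta=1$. Unless that lemma fails, $\dim U\le9r^2$. If the dimension is larger, replace $U$ by zero. Split $u_V=u_U+u'$, with $u_U\in U$ and $u'\perp U$. Let $M_0,M_V,M_U,M'$ be the inner products of $z$ with $u_0,u_V,u_U,u'$. The lemma gives $\|M_VM'\|_{2,\nu}\le4\|u\|^2$. On failure the bound $4R^2\|u\|^2$ still holds, and it contributes negligibly in expectation.

Keep the map $z$ fixed. Call the procedure recursively on the projection of $z$ onto $V^\perp$, with target direction $u_0$. Then call it on the projection onto $U$, with target direction $u_U$. Let $\nu'$ be the result. By Jensen's inequality, further refinement does not increase $\E\|\cdot\|_4^2$ or $\E\|\cdot\|_2$. Hence, given $\nu$,
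\[
\E\|M_0\|_{4,\nu'}^2+\E\|M_U\|_{4,\nu'}^2+\E\|M_VM'\|_{2,\nu'}\lesssim\|u\|^2 .
\]
Under any measure, $M_V^2=M_VM'+M_VM_U$ implies $\|M_V\|_4^2\le\|M_VM'\|_2+\|M_V\|_4\|M_U\|_4$. Therefore $\|M_V\|_4^2\le2\|M_VM'\|_2+\|M_U\|_4^2$. Since $M=\E_\nu M+M_0+M_V$, we conclude that
\[
\E\|M\|_{4,\nu'}^2\lesssim(\E_\nu M)^2+\|u\|^2\le\|M\|_{2,\nu}^2+1 .
\]
Averaging over $\nu$ proves the inequality of Lemma~\ref{lem:four}. The recursion has constant size, so the bounds on entropy, hints and time follow. \qed

\end{document}
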